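\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\renewcommand{\baselinestretch}{1.2}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large \bf Sharing the strengths of any estimator and any criterion\\ in regression model selection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent {\bf Abstract:} In fixed dimension, a consistent model selection criterion has unbounded worst-case risk. We determine how large this conflict between selection and estimation can be in general. Consider a Gaussian linear model with unit variance and a star-shaped parameter set of minimax risk $R$. We show that any estimator and any criterion can be replaced by one procedure that fits the model it selects and has the strengths of both. Its probability of missing the true model is at most about that of the criterion plus $\alpha$, and at every parameter value its risk exceeds that of the estimator by $O(\sqrt{R}\log(1/\alpha))$. The constant depends neither on the design nor on the number of models, and the order is attained. Consistent selection is therefore compatible with exact asymptotic minimaxity whenever $R\to\infty$. We also give an explicit procedure based on a likelihood ratio test. For exponentially small $\alpha$, it shows that the worst-case minimax risk under selection error $\alpha$ is, to first order, the $(1-\alpha)$th quantile of the $\chi^2$ distribution with $R$ degrees of freedom.

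\bigskip

\section{Introduction}

A selected regression model is usually asked to do two jobs: to name the active variables and to estimate the mean response. This paper is about how much of the second must be given up for the first. We work with the linear model
\begin{equation}
y=\mu+\varepsilon,\qquad \mu=X\beta,\qquad \varepsilon\sim N(0,I_n), \label{model}
\end{equation}
where the variance is known and scaled to one. The $n\times p$ design matrix $X$ is arbitrary, and $p$ may exceed $n$. Let ${\cal M}$ be a collection of subsets of the $p$ variables that includes the full model $F$. For $M\in{\cal M}$, let $V_M$ be the span of the columns in $M$ and $H_M$ the projection onto $V_M$. A {\em criterion} is a measurable function $\tilde M(y)$ with values in ${\cal M}$. An {\em estimator} $\tilde\mu$ takes values in $V_F$ and has risk $r(\tilde\mu,\mu)=E_\mu\|\tilde\mu-\mu\|^2$. A {\em procedure} is a pair $(\hat M,\hat\mu)$, possibly randomized, with
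\[
\hat\mu\in V_{\hat M},
\]
so that variables left out of the selected model get zero coefficients.

The Akaike Information Criterion (AIC) of Akaike (1974) is designed for estimation, and the Bayesian Information Criterion (BIC) of Schwarz (1978) for identification. Yang (2005) proved that their strengths cannot be shared: with a fixed list of models, every consistent criterion has worst-case risk tending to infinity. Leeb and P\"otscher (2008) proved the same for every procedure in the above sense. Positive results have been obtained for particular methods or by changing the target. Consistency has been combined with pointwise asymptotic efficiency by Yang (2007), Zhang and Yang (2015) and Ding, Tarokh and Yang (2018). The switch distribution of van Erven, Gr\"unwald and de Rooij (2012) combines it with minimax cumulative risk, and van der Pas and Gr\"unwald (2018) lose only a factor $\log\log n$ in the ordinary risk for two nested parametric models. For sparse normal means, Ndaoud (2019) related minimax estimation to support recovery, and Zhou and Hwang (2005) constructed minimax estimators that set coordinates to zero. To our knowledge, no general bound on the price of sharing is available.

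Our starting point is the constrained minimum criterion (CMC) of Tsao (2024a), which selects the smallest model not rejected by the likelihood ratio test at level $\alpha$; related ideas appear in Jiang, Rao, Gu and Nguyen (2008) and Lei (2020). For fixed $p$, the CMC finds the true model with limiting probability at least $1-\alpha$, and it is consistent when $\alpha$ tends to zero slowly (Tsao, 2024b). Its fit never leaves the confidence region, so in model (\ref{model}) with $X$ of rank $p$ its risk is at most
\begin{equation}
\Big(\sqrt{\chi^2_{1-\alpha,p}}+\sqrt p\Big)^2, \label{cmc}
\end{equation}
where $\chi^2_{1-\alpha,p}$ is the $(1-\alpha)$th quantile of the $\chi^2_p$ distribution. The CMC thus turns an impossibility into a trade-off, in which a level $\alpha$ is bought with a finite amount of risk. But (\ref{cmc}) grows with $p$, while a good estimator may have risk far below $p$. We ask what a level $\alpha$ must cost relative to an estimator of the user's choice.

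The answer is expressed through one number. Let $\Theta\subset V_F$ be a parameter set that is star-shaped, meaning that $t\Theta\subset\Theta$ for $0\le t\le1$. Examples are $V_F$, the set of means with at most $s$ active variables, and the images of ellipsoids and $\ell_q$ balls. Let
\[
R=\inf_{\tilde\mu}\,\sup_{\mu\in\Theta}r(\tilde\mu,\mu)
\]
be its minimax risk, and assume throughout that $R\ge1$. We show that the whole risk function of any estimator can be kept, together with the accuracy of any criterion, at a price of order $\sqrt R\log(1/\alpha)$. If only the maximum risk matters, the price is smaller: $R$ increases to at most about $\chi^2_{1-\alpha,R}$. Both bounds are sharp. Ordinary sample splitting does not give them, because it runs both the estimator and the criterion on less data, and either can deteriorate abruptly when data are removed.

Section 2 proves the result for arbitrary estimators, and Section 3 gives the explicit procedure. Section 4 shows that the two prices are sharp. Section 5 contains examples, and Section 6 discusses limitations.

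\section{The price of sharing}

The following theorem makes no assumption on the estimator, the criterion, the design or the sizes of the coefficients.

\begin{thm}\label{thm1}
There is a universal constant $C$ with the following property. For every estimator $\tilde\mu$, every criterion $\tilde M$, every $\alpha\in(0,1/2]$ and every $\eta\in(0,1]$, there is a procedure $(\hat M,\hat\mu)$ such that (i) for all $\mu\in\Theta$,
\begin{equation}
r(\hat\mu,\mu)\le r(\tilde\mu,\mu)+C\eta^{-3}\sqrt R\,\log(1/\alpha), \label{risk1}
\end{equation}
and (ii) for all $M\in{\cal M}$ and $\mu\in\Theta\cap V_M$,
\begin{equation}
P_\mu(\hat M\ne M)\le(1+\eta)\,P_\mu(\tilde M\ne M)+\alpha. \label{sel1}
\end{equation}
\end{thm}

With $\Theta=V_F$ we have $R\le p$, so for fixed $\eta$ the price is $O(\sqrt p\log(1/\alpha))$ for all $\beta$, even with $2^p$ candidate models. Along any sequence of problems with $R\to\infty$, we may take $\tilde\mu$ nearly minimax, $\eta=1$ and $\alpha=1/R$. The procedure then has maximum risk $(1+o(1))R$ and is consistent wherever $\tilde M$ is.

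Conversely, suppose that $\Theta$ is a cone, $R$ stays bounded and $P_0(\hat M\ne\emptyset)\to0$. By the contiguity argument of Leeb and P\"otscher (2008), $\hat\mu=0$ with probability tending to one at means of any fixed norm, so the maximum risk diverges. Thus, for cones, the conflict found by Yang (2005) disappears precisely when $R\to\infty$.

We will use the following consequence of star shape. If $z\sim N(\mu,I/t)$ with $t\le1$, then $\tilde\mu(\sqrt t z)/\sqrt t$ has risk $r(\tilde\mu,\sqrt t\mu)/t$. Hence
\begin{equation}
\mbox{the minimax risk over $\Theta$ at variance $1/t$ is at most $R/t$.} \label{scale}
\end{equation}
The parameter set enters the proof only through the next lemma.

\begin{lem}\label{lem1}
There are a function $\bar c:\mathbb R^n\to\mathbb R^n$, not depending on $\mu$, and random variables $s_\mu$ such that, for all $\mu\in\Theta$ and all smooth $\varphi$ with bounded gradient,
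\begin{equation}
E_\mu\ip{\mu-\bar c(y)}{\nabla\varphi(y)}=E_\mu\{s_\mu\varphi(y)\}
\quad\mbox{and}\quad
E_\mu\{s_\mu^2e^{2|s_\mu|/S}\}\le S^2. \label{stein}
\end{equation}
Here $S=C_0\sqrt R$ and $C_0$ is a universal constant.
\end{lem}

\noindent {\bf Proof of Lemma \ref{lem1}.}
We first build a pilot estimator with light tails by the net method of Le Cam (1973) and Birg\'e (1983). Let $\rho=64\sqrt R$, and let ${\cal N}$ be a maximal subset of $\Theta$ whose points are more than $\rho$ apart. By (\ref{scale}), at variance 256 some estimator has risk at most $512R$ on $\Theta$. By Markov's inequality it is within $\rho/2$ of $\mu$ with probability at least $1/2$, so it identifies each point of ${\cal N}$ with that probability. For the points of ${\cal N}$ in a ball of radius $x$, the mutual information is at most $x^2/512$. Fano's inequality then shows that such a ball contains at most $4e^{x^2/256}$ points of ${\cal N}$.

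Let $\zeta\sim N(0,I)$ be independent of $y$. Then $U=y+\zeta$ and $U'=y-\zeta$ are independent $N(\mu,2I)$ vectors. Let $c(U)$ be a point of ${\cal N}$ nearest to $U$, and choose $\mu'\in{\cal N}$ within $\rho$ of $\mu$. Suppose $z\in{\cal N}$ has $d=\|z-\mu'\|\ge4\rho$. The event $c(U)=z$ requires the component of $U-\mu$ along $z-\mu'$ to be at least $d/2-\rho\ge d/4$, which has probability at most $e^{-d^2/64}$. Summing over the shells $jx^2\le d^2<(j+1)x^2$ gives, for $x\ge4\rho$,
\[
P_\mu(\|c(U)-\mu'\|\ge x)\le\sum_{j\ge1}4e^{(j+1)x^2/256-jx^2/64}\le5e^{-x^2/128}.
\]
Since $R\ge1$, $\|c(U)-\mu\|/\sqrt R$ is sub-Gaussian with a universal constant.

Put $\bar c(y)=E\{c(y+\zeta)\mid y\}$ and $s_\mu=\ip{\mu-c(U)}{U'-\mu}$. As $y=(U+U')/2$, Gaussian integration by parts in $U'$ gives the identity in (\ref{stein}). Also, $s_\mu$ is $\sqrt2\|c(U)-\mu\|$ times a standard normal variable. Thus $s_\mu/\sqrt R$ is sub-exponential with a universal constant, and the inequality in (\ref{stein}) holds for $C_0$ large enough. \hfill $\Box$

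\vspace{0.1in}

\noindent {\bf Proof of Theorem \ref{thm1}.}
Set $\alpha'=\alpha/9$, $A=S\log(e/\alpha')$ and $K=36A/\eta^3$, so that $S\le A\le K$. We prove the theorem with the price in (\ref{risk1}) equal to $K+12A$, which is of the stated order. By (\ref{stein}),
\begin{equation}
E_\mu s_\mu^2\le S^2\quad\mbox{and}\quad E_\mu\big[s_\mu^21\{|s_\mu|>A\}\big]\le(S\alpha')^2. \label{tail}
\end{equation}

{\em Step 1: reduction to a Bayes problem.} Regard (\ref{risk1}) and (\ref{sel1}) as a family of constraints on the procedure, omitting those with an infinite right side. We claim it is enough to satisfy each finite nonnegative combination of constraints, by a procedure that may depend on the combination.

For finitely many constraints, the attainable finite vectors of left sides form a convex set, because procedures may be randomized. By the separating hyperplane theorem, these constraints can then be met simultaneously to within any positive tolerance. Now add to each $V_M$ a point at infinity with infinite quadratic loss. The randomized rules with this compact action space form a compact set in the weak topology, on which all left sides are lower semicontinuous (Le Cam, 1955; Brown, 1986, Appendix). By the finite intersection property, one rule meets all constraints exactly. It has finite risk at some $\mu$, so it does not use the added points. If there is no finite risk constraint, the procedure $(\tilde M,0)$ already suffices.

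A combination is described by finitely supported measures: $\pi$ on $\Theta$ for (\ref{risk1}), and $\nu_M$ on $\Theta\cap V_M$ for (\ref{sel1}). Let $\nu=\sum_M\nu_M$ have total mass $\Lambda$. If $\pi=0$ we use $(\tilde M,0)$, and if $\Lambda=0$ we use $(F,\tilde\mu)$. Otherwise we normalize $\pi$ to be a probability measure and drop the models with $\nu_M=0$ from all sums.

Let $f_0$, $f_M$ and $f$ be the mixtures of the $N(\mu,I)$ densities under $\pi$, $\nu_M$ and $\nu$, and let $\delta_0$, $\delta_M$ and $\delta$ be the corresponding posterior means. These are bounded, and $\delta_M\in V_M$. We have $\nabla\log f_0=\delta_0-y$, and similarly for the other mixtures. The posterior weights $w_M=f_M/f$ therefore satisfy $\nabla w_M=w_M(\delta_M-\delta)$. Let $M^*$ be a model with the largest weight $w^*$, and put
\[
{\cal E}=\int(1-w^*)f\ \le\ \sum_M\int P_\mu(\tilde M\ne M)\,d\nu_M.
\]
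The Bayes estimator $\delta_0$ has no larger $\pi$-average risk than $\tilde\mu$. Hence it suffices to find a procedure with
\begin{equation}
\int\|\hat\mu-\delta_0\|^2f_0+\sum_M\int P_\mu(\hat M\ne M)\,d\nu_M
\le K+12A+(1+\eta){\cal E}+\alpha\Lambda. \label{goal}
\end{equation}

{\em Step 2: the procedure.} Let $G=\{w^*\ge\eta/3,\ f\ge Kf_0\}$. We report $(M^*,\delta_{M^*})$ on $G$ and $(F,\delta_0)$ elsewhere. Where $w^*<\eta/3$ we have $w^*\le\eta(1-w^*)/2$, and the integral of $f$ over $\{f<Kf_0\}$ is at most $K$. So the selection term in (\ref{goal}) is at most
\begin{equation}
{\cal E}+\int_{G^c}w^*f\le(1+\eta/2){\cal E}+K. \label{selterm}
\end{equation}
On $G$ we have $f/(Kf_0+f)\ge1/2$ and $f_0\le f/K$. Inserting $\delta$ between $\delta_{M^*}$ and $\delta_0$, we find
\begin{equation}
\int\|\hat\mu-\delta_0\|^2f_0\le4J_1+\frac{18}{K\eta^2}J_2=4J_1+\frac{\eta}{2A}J_2, \label{riskterm}
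\end{equation}
where
\[
J_1=\int\|\delta_0-\delta\|^2\frac{f_0f}{Kf_0+f},\qquad
J_2=\int\sum_Mw_M^2\|\delta_M-\delta\|^2f.
\]
We bound both by applying Lemma \ref{lem1} to test functions for which $\bar c$ cancels.

{\em Step 3: the bound on $J_1$.} Let $\varphi_0=-\log\{1+f/(Kf_0)\}$ and $\varphi_1=-\log(1+Kf_0/f)$. Their gradients are bounded, and
\[
f_0\nabla\varphi_0=\frac{f_0f}{Kf_0+f}(\delta_0-\delta)=-\frac fK\nabla\varphi_1.
\]
Integrate the identity in (\ref{stein}) for $\varphi_0$ against $\pi$ and for $\varphi_1$ against $\nu/K$. This replaces $\mu$ by $\delta_0$ and $\delta$, respectively. On adding, the terms with $\bar c$ cancel and
\[
J_1=\int E_\mu(s_\mu\varphi_0)\,d\pi+\frac1K\int E_\mu(s_\mu\varphi_1)\,d\nu.
\]
The function $\log^2(e+x)$ is concave for $x\ge0$. By the Cauchy--Schwarz and Jensen inequalities, the first term is at most
\[
S\log(e+\Lambda/K)\le S\log(e/\alpha')+S\alpha'\Lambda/K\le A+\alpha'\Lambda.
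\]
Since $\log(1+x)\le\min(x,\sqrt x)$, both $K^{-1}\int|\varphi_1|f$ and $K^{-1}\int\varphi_1^2f$ are at most one. Splitting at $|s_\mu|=A$ and using (\ref{tail}), we bound the second term by $A+S\alpha'\sqrt{\Lambda/K}\le2A+\alpha'\Lambda$. Therefore
\begin{equation}
J_1\le3A+2\alpha'\Lambda. \label{j1}
\end{equation}

{\em Step 4: the bound on $J_2$.} Let $\psi_M=2w_M-\sum_{M'}w_{M'}^2-1$, which lies in $[-2,0]$ and has bounded gradient. Using $\sum_Mw_M=1$ and $\sum_Mf_M(\delta_M-\delta)=0$, we obtain
\[
\sum_Mf_M\nabla\psi_M=0,\qquad
\sum_Mf_M\ip{\delta_M}{\nabla\psi_M}=2f\sum_Mw_M^2\|\delta_M-\delta\|^2.
\]
Integrating (\ref{stein}) for $\psi_M$ against $\nu_M$ and summing gives $2J_2=\sum_M\int E_\mu(s_\mu\psi_M)\,d\nu_M$. Moreover,
\[
\sum_Mf_M|\psi_M|=f\Big(1-\sum_Mw_M^2\Big)\le2f(1-w^*).
\]
Splitting again at $|s_\mu|=A$ yields
\begin{equation}
J_2\le A{\cal E}+S\alpha'\Lambda. \label{j2}
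\end{equation}

By (\ref{riskterm}), (\ref{j1}) and (\ref{j2}), the first term in (\ref{goal}) is at most $12A+\eta{\cal E}/2+9\alpha'\Lambda$. Together with (\ref{selterm}), this proves (\ref{goal}). \hfill $\Box$

\vspace{0.1in}

Step 1 follows the restricted Bayes approach of Hodges and Lehmann (1952). Quantities like $J_1$ are derivatives of a divergence with respect to the noise level (Verd\'u, 2010). The use of a pilot estimator to bound how fast an experiment changes with the sample size is related to sample amplification (Axelrod, Garg, Han, Sharan and Valiant, 2024). The number of models disappears in Step 4, where the quadratic score $\psi_M$ charges the uncertainty among the models to the error that the criterion itself must make.

\section{An explicit likelihood ratio procedure}

Theorem \ref{thm1} is an existence result, and its procedure depends on $\Theta$. We now give an explicit procedure that does not. Like the CMC, it keeps a model only if a likelihood ratio test finds it plausible. The test, however, looks only in the few directions in which the estimator leaves the model.

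Fix an integer $k\ge1$ and $t_0\in(0,1)$, and let $h=(1-t_0)/k$ and $t_i=t_0+ih$. We split $y$ by adding and subtracting noise, a standard device (see, for example, Rasines and Young, 2023). Generate independent $\zeta_0\sim N(0,I/t_0)$ and $\zeta_1,\dots,\zeta_k\sim N(0,I/h)$, and set
\[
y_i=y+\zeta_i-\Big(t_0\zeta_0+h\sum_{j=1}^k\zeta_j\Big),\qquad i=0,\dots,k.
\]
A covariance calculation shows that the $y_i$ are independent, with $y_0\sim N(\mu,I/t_0)$ and $y_i\sim N(\mu,I/h)$ for $i\ge1$. Also, $y=t_0y_0+h\sum_{i\ge1}y_i$.

For $i=1,\dots,k$, the precision-weighted average of $y_0,\dots,y_{i-1}$ is $N(\mu,I/t_{i-1})$. Let $\tilde\mu_i$ be any estimator computed from this average, with risk $r_i(\mu)$, and let $\bar\mu=k^{-1}\sum_i\tilde\mu_i$. For a model with $V_M\ne V_F$, let $u_i^M$ be the unit vector in the direction of $(I-H_M)\tilde\mu_i$. If that vector is zero, take a fixed unit vector in $V_F$ orthogonal to $V_M$. Define
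\[
x_i^M=\sqrt h\,\ip{u_i^M}{y_i},\qquad \lambda_M=\sum_{i=1}^k(x_i^M)^2.
\]
Thus $\lambda_M$ is the sum of the $k$ log-likelihood ratio statistics for the hypotheses $\ip{u_i^M}{\mu}=0$, each computed from its own piece of the data.

Compute $M=\tilde M(y)$ from the complete data. We {\em keep} $M$ if $V_M=V_F$, or if
\begin{equation}
\lambda_M\le\chi^2_{1-\alpha,k}\quad\mbox{and}\quad\tilde M\big(y+\sqrt h\,u_i^M\big)=M\ \mbox{ for }i=1,\dots,k. \label{keep}
\end{equation}
The procedure reports $(M,H_M\bar\mu)$ if $M$ is kept and $(F,\bar\mu)$ otherwise. It runs the estimator $k$ times and the criterion $k+1$ times. Let $\Phi$ denote the standard normal distribution function.

\begin{thm}\label{thm2}
For this procedure, (i) for all $\mu\in V_F$,
\begin{equation}
r(\hat\mu,\mu)\le\frac1k\sum_{i=1}^kr_i(\mu)+\frac{1}{1-t_0}\Big(\sqrt{\chi^2_{1-\alpha,k}}+\sqrt k\Big)^2, \label{risk2}
\end{equation}
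and (ii) for all $M\in{\cal M}$ and $\mu\in V_M$, writing $\epsilon=P_\mu(\tilde M\ne M)$,
\begin{equation}
P_\mu(\hat M\ne M)\le\alpha+\epsilon+k\,\Phi\{\Phi^{-1}(\epsilon)+1\}. \label{sel2}
\end{equation}
\end{thm}

Apart from the factor $1/(1-t_0)$, the price in (\ref{risk2}) is the CMC bound (\ref{cmc}) with $p$ replaced by $k$, and $k$ may be one. The error $\epsilon$ in (\ref{sel2}) is that of the criterion on the complete data, and $\Phi\{\Phi^{-1}(\epsilon)+1\}=\epsilon^{1-o(1)}$ as $\epsilon\to0$. So for fixed $k$ and $\alpha\to0$, every consistency theorem for $\tilde M$ carries over with no increase in the required signal strength.

\vspace{0.1in}

\noindent {\bf Proof of Theorem \ref{thm2}.}
Fix $M$ with $V_M\ne V_F$, and let $\xi_i^M=\sqrt h\ip{u_i^M}{y_i-\mu}$. Since $u_i^M$ depends only on $y_0,\dots,y_{i-1}$, the variables $\xi_1^M,\dots,\xi_k^M$ are independent standard normal. With the other $y_j$ held fixed, adding $u_i^M/\sqrt h$ to $y_i$ adds one to $\xi_i^M$ and adds $\sqrt h\,u_i^M$ to $y$. Hence, for any $g\ge0$,
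\begin{eqnarray}
E_\mu\{g(y+\sqrt h\,u_i^M)\}&=&E_\mu\{g(y)e^{\xi_i^M-1/2}\}, \label{shift1}\\
E_\mu\{g(y+\sqrt h\,u_i^M)e^{-\xi_i^M-1/2}\}&=&E_\mu\{g(y)\}. \label{shift2}
\end{eqnarray}

If $\mu\in V_M$, then $x_i^M=\xi_i^M$ and $\lambda_M\sim\chi^2_k$. Take $g=1\{\tilde M\ne M\}$ in (\ref{shift1}). Among events of probability $\epsilon$, the right side is largest for an upper tail of $\xi_i^M$, where it equals $\Phi\{\Phi^{-1}(\epsilon)+1\}$. A union bound gives (\ref{sel2}). The case $V_M=V_F$ is immediate.

For (i), let $D$ be the event that a model with $V_M\ne V_F$ is selected and kept. On $D$, write $u_i$, $x_i$ and $\xi_i$ for the quantities belonging to that model. Take $g=1\{\tilde M=M\}$ in (\ref{shift2}) and sum over $M$. The second condition in (\ref{keep}) gives
\[
E_\mu\{1_De^{-\xi_i-1/2}\}\le\sum_MP_\mu(\tilde M=M)=1.
\]
Since $x^2\le4e^{x-2}$ for $x\ge0$, it follows that
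\begin{equation}
E_\mu\{1_D(-\xi_i)_+^2\}\le4e^{-3/2}<1. \label{nobias}
\end{equation}
With $v_i=(I-H_M)\tilde\mu_i$, the loss added by projecting $\tilde\mu_i$ is
\[
\|H_M\tilde\mu_i-\mu\|^2-\|\tilde\mu_i-\mu\|^2=2\ip{\mu}{v_i}-\|v_i\|^2\le\ip{\mu}{u_i}_+^2=(x_i-\xi_i)_+^2/h.
\]
By convexity of the loss and $kh=1-t_0$,
\[
\|\hat\mu-\mu\|^2\le\frac1k\sum_i\|\tilde\mu_i-\mu\|^2+\frac{1_D}{1-t_0}\sum_i\{|x_i|+(-\xi_i)_+\}^2.
\]
Minkowski's inequality, the first condition in (\ref{keep}) and (\ref{nobias}) now give (\ref{risk2}). \hfill $\Box$

\vspace{0.1in}

Testing each estimator on the next piece of data and averaging over time are familiar from progressive mixtures (Yang, 2000) and the switch distribution. The additional ingredient is the reselection in (\ref{keep}). The model is chosen with the same data that test it, which would ordinarily cost the logarithm of the number of models. Inequality (\ref{nobias}) removes that cost. Zrnic and Jordan (2023) also use stability to control selection bias, but they require it of the selection algorithm. Here it is only checked on the data at hand.

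\section{Sharpness of the two prices}

Both lower bounds use the following problem. Fix an integer $B$ and let $q\to\infty$. Take $X=I$ with all subsets as models, and divide the coordinates into $B$ groups, where group $b$ has $N_b=\lceil e^{q/(2b)}\rceil$ members. Let $\Theta_{B,q}$ be the cone of vectors in which one coordinate of each group equals a common value $a\ge0$ and all other coordinates are zero. For $B=1$ this is the single spike problem, familiar from Donoho, Johnstone, Hoch and Stern (1992).

\begin{lem}\label{lem2}
The minimax risk of $\Theta_{B,q}$ is $R=(1+o(1))q$.
\end{lem}

\noindent {\bf Proof of Lemma \ref{lem2}.}
In group $b$, estimate $\mu_j$ by $y_j1\{y_j>\tau_b\}$ with $\tau_b=\sqrt{q/b}+1$. The zero coordinates contribute $O(N_b\tau_be^{-\tau_b^2/2})=o(1)$ to the risk. The remaining coordinate contributes at most $1+a^2\Phi(\tau_b-a)$, which is $1+o(1)$ uniformly over $a>\tau_b+q^{1/4}$. The groups with $a\le\tau_b+q^{1/4}$, if any, are $1,\dots,b^*$ for some $b^*$, and $b^*a^2\le(1+o(1))q$. This proves the upper bound.

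For the lower bound, fix $\theta\in(0,1)$ and let $a=\theta\sqrt q$. Place the spike of group 1 at a uniformly random position $J$, and fix the other spikes. The posterior probabilities $w_j$ of the positions are proportional to $e^{ay_j}$. The largest of the other observations in the group is $(1+o_p(1))\sqrt q$, while $y_J=\theta\sqrt q+O_p(1)$. Hence $w_J\to0$ in probability, and the Bayes risk is $a^2(1-E\sum_jw_j^2)=a^2(1-Ew_J)=(\theta^2+o(1))q$. Now let $\theta\to1$. \hfill $\Box$

\begin{thm}\label{thm3}
Let $\Theta=\Theta_{1,q}$ with $q$ sufficiently large. There is an estimator $\tilde\mu$ such that, whenever $\log R\le\log(1/\alpha)\le\sqrt R$, every procedure with $P_0(\hat M\ne\emptyset)\le3\alpha$ satisfies
\[
r(\hat\mu,\mu)\ge r(\tilde\mu,\mu)+\frac{\sqrt R\,\log(1/\alpha)}{200}\qquad\mbox{for some }\mu\in\Theta.
\]
\end{thm}

The condition on the procedure follows from (\ref{sel1}) whenever the criterion has error at most $\alpha$ at $\mu=0$. So the order of the price in Theorem \ref{thm1} is sharp in both $R$ and $\alpha$ over this range. At its upper end, the price is a fixed fraction of the minimax risk.

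\vspace{0.1in}

\noindent {\bf Proof of Theorem \ref{thm3}.}
Write $N=N_1$ and $\ell=\log(1/\alpha)$. Let the prior $\pi$ put a spike of height $a=\sqrt{2\log N}$ at a uniformly random position $J$, and let $\tilde\mu$ be the Bayes estimator. By Lemma \ref{lem2}, $a/\sqrt R\to1$. With $\xi=y_J-a$, the likelihood ratio of the mixture against $\mu=0$ is
\[
L=e^{a\xi}+W,\qquad W=\frac1N\sum_{j\ne J}e^{ay_j-a^2/2}.
\]
Under $\pi$, $W$ is independent of $\xi$ and has mean at most one. For large $q$ we have $\ell/(2a)\le1$, so the event $\{0\le\xi\le\ell/(2a),\ W\le2\}$ has probability at least $\ell/(18a)$. On this event $L\le3\alpha^{-1/2}$, and position $J$ has posterior probability at least $1/3$, so $\|\tilde\mu\|\ge a/3$. On the other hand,
\[
P_\pi(\hat M\ne\emptyset,\ L\le3\alpha^{-1/2})\le9\sqrt\alpha\le9/\sqrt R=o(\ell/a).
\]
Thus $\hat\mu=0$ and $\|\tilde\mu\|\ge a/3$ hold together with probability at least $\ell/(20a)$. The $\pi$-average of $r(\hat\mu,\mu)-r(\tilde\mu,\mu)$ equals $E_\pi\|\hat\mu-\tilde\mu\|^2$, which is at least $a\ell/180\ge\sqrt R\,\ell/200$. \hfill $\Box$

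\vspace{0.1in}

For the maximum risk, the trade-off can be found with its constant. For $\kappa>0$, let $x_\kappa>1$ solve
\[
x_\kappa-1-\log x_\kappa=2\kappa.
\]

\begin{thm}\label{thm4}
Fix $\kappa>0$. (i) For any sequence of problems with $R\to\infty$ and any criteria $\tilde M$, there are procedures with maximum risk over $\Theta$ at most $(x_\kappa+o(1))R$ such that
\[
P_\mu(\hat M\ne M)\le e^{-(\kappa-o(1))R}\quad\mbox{whenever $\mu\in V_M$ and }P_\mu(\tilde M\ne M)\le e^{-\kappa R}.
\]
(ii) For every $x<x_\kappa$, there is a sequence of problems with $R\to\infty$ in which all procedures with $P_0(\hat M\ne\emptyset)\le e^{-(\kappa-o(1))R}$ have maximum risk at least $(x-o(1))R$.
\end{thm}

For $\alpha=e^{-\kappa R}$, Cram\'er's theorem gives $\chi^2_{1-\alpha,R}=(x_\kappa+o(1))R$. The critical value of the CMC is therefore, to first order, the worst-case risk needed for selection at level $\alpha$, once the number of parameters is replaced by the minimax risk.

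\vspace{0.1in}

\noindent {\bf Proof of Theorem \ref{thm4}.}
For (i), apply Theorem \ref{thm2} with $\alpha=e^{-\kappa R}$, $t_0=1/x_\kappa$ and $k=\lceil\sqrt R\rceil$. The selection bound follows from (\ref{sel2}). By (\ref{scale}), we may choose estimators with $r_i(\mu)\le(R+1)/t_{i-1}$ on $\Theta$. Gaussian concentration gives $(\chi^2_{1-\alpha,k})^{1/2}\le\sqrt k+\sqrt{2\kappa R}$. By (\ref{risk2}), the upper limit of the maximum risk divided by $R$ is at most
\[
\frac1{1-t_0}\Big(\int_{t_0}^1\frac{dt}t+2\kappa\Big)=\frac{\log x_\kappa+2\kappa}{1-1/x_\kappa}=x_\kappa.
\]

For (ii), we may assume $x>1$. As $B\to\infty$,
\[
\sum_{b=1}^B\Big(\frac xB-\frac1b\Big)_+\longrightarrow\int_0^1\Big(x-\frac1t\Big)_+dt=x-1-\log x<2\kappa.
\]
Fix $B$ and $\kappa'<\kappa$ such that the sum is less than $2\kappa'$. On $\Theta_{B,q}$, let the prior $\pi$ have $a^2=xq/B$ and independent uniform spike positions. The likelihood ratio $L$ against $\mu=0$ is a product over the groups. Under $\pi$, the factor for group $b$ is $N_b^{-1}e^{a^2/2+a\xi_b}+W_b$, where $\xi_b$ is standard normal and $W_b\ge0$ has mean at most one. Hence
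\[
\log L\le\frac12\sum_{b=1}^B\Big(a^2-\frac qb\Big)_++O_p(\sqrt q),
\]
and $P_\pi(L>e^{\kappa'q})\to0$. By Lemma \ref{lem2},
\[
P_\pi(\hat M\ne\emptyset)\le o(1)+e^{\kappa'q}P_0(\hat M\ne\emptyset)\to0.
\]
Thus $\hat\mu=0$ with probability tending to one, while $\|\mu\|^2=xq=(x+o(1))R$. \hfill $\Box$

\section{Examples}

The procedure of Section 3 does not use $\Theta$, so it preserves adaptivity. In this section $k=1$ and $t_0=1/(1+\gamma)$ with $\gamma>0$. The estimator is then run at variance $1+\gamma$, and the price in (\ref{risk2}) is at most
\[
\Delta=(1+1/\gamma)\big\{1+\sqrt{2\log(1/\alpha)}\big\}^2.
\]
In each example $\alpha\to0$, so the procedure is consistent wherever the chosen criterion is. That criterion may be the BIC, the CMC or any other.

\subsection{All subsets of an arbitrary design}

Let $d_M=\dim V_M$, and let $\omega_M$ be positive weights with sum at most one. Leung and Barron (2006) showed that, at variance $\sigma^2$, an exponentially weighted average of the least squares fits has risk at most $\min_M[\|(I-H_M)\mu\|^2+\sigma^2\{d_M+4\log(1/\omega_M)\}]$. That average selects no model. Used as the estimator in Theorem \ref{thm2}, it gives a procedure with
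\begin{equation}
r(\hat\mu,\mu)\le\min_M\Big[\|(I-H_M)\mu\|^2+(1+\gamma)\{d_M+4\log(1/\omega_M)\}\Big]+\Delta. \label{oracle}
\end{equation}
For all subsets, take $1/\omega_M=(|M|+1)(|M|+2)\binom{p}{|M|}$, $\gamma=(\log p)^{-1/2}$ and $\alpha=1/\log p$. Then $\Delta=o(\log p)$, while $\log(1/\omega_M)\ge\log p$ for every nonempty $M$. As $p\to\infty$, the oracle inequality over nonempty models is retained with leading constant $1+o(1)$, uniformly in $X$ and $\beta$.

\subsection{Nested models}

For nested models of dimensions $j=1,2,\dots$, take $\omega_j=1/\{j(j+1)\}$ in (\ref{oracle}). Let $r^*(\mu)$ be the least squares risk of the best model. Given any $a_n\to\infty$, set $\gamma=a_n^{-1/2}$ and $\alpha=1/a_n$. Then $r(\hat\mu,\mu)\le(1+o(1))r^*(\mu)$ uniformly over all $\mu$ with $r^*(\mu)\ge a_n$. This is the efficiency associated with the AIC, in uniform form, together with the consistency of the BIC.

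\subsection{Sparse orthogonal regression}

Let $X$ have orthonormal columns. Su and Cand\`es (2016) showed that the SLOPE estimator, which does not use $s$, has maximum risk $(2+o(1))s\log(p/s)$ over $s$-sparse vectors when $p\to\infty$ and $s/p\to0$. This is the asymptotic minimax risk. Rescale SLOPE as in (\ref{scale}), and choose $\gamma$ and $\alpha$ as in Section 5.1. The resulting procedure has the same sharp adaptive risk for all such $s\ge1$. With an adaptive criterion of Butucea, Ndaoud, Stepanova and Tsybakov (2018), it also recovers the support under their signal conditions.

\section{Concluding remarks}

The conflict between identification and estimation has a definite size, which is governed by the minimax risk rather than by the number of candidate models. Any risk function can be kept to within $o(R)$ when $\log(1/\alpha)=o(\sqrt R)$, and the minimax risk can be kept to within $o(R)$ when $\log(1/\alpha)=o(R)$. By Theorems \ref{thm3} and \ref{thm4}, neither range can be enlarged in general, although the price may be smaller for a particular parameter set. The proof of Theorem \ref{thm1} uses only that the models are closed and convex and that the full model contains $\Theta$, so it also covers models defined by sign or shape constraints.

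The results have limitations. They assume Gaussian errors with known variance, and we have not extended them to the logistic and Poisson models that the CMC covers. The procedures may be randomized, and their fit within the selected model need not be the least squares fit. We have not studied their finite sample performance numerically. Finally, Theorem \ref{thm3} requires $\alpha\le1/R$. Whether the factor $\sqrt R$ is needed at a fixed level $\alpha$ remains open.

\end{document}
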